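# Pseudo-moment matching approximates maximum likelihood within a size-independent and nearly optimal factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Wainwright, Jaakkola and Willsky [16] showed that tree-reweighting gives a concave lower bound on the log likelihood of a pairwise Markov random field, and that pseudo-moment matching maximizes this bound in closed form. Their result does not say how far that maximum lies from the true one. We prove a converse. For arbitrary data on any graph of maximum degree $\Delta$, pseudo-moment matching attains a fixed fraction of the gain in log likelihood that exact maximum likelihood (ML) achieves over the independent model. The fraction depends only on $\Delta$ and the number of states. For a fixed number of states, the worst-case approximation factor is $\Delta^{\Theta(\Delta)}$. For binary data with uniform node marginals it is $\Delta^{(1/2+o(1))\Delta}$, and no polynomial-time estimator improves on it by more than $O(\Delta^9)$ unless P = NP.

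## 1 Introduction

Fitting an undirected graphical model by maximum likelihood requires its log partition function $\Phi$, which is generally intractable. A common remedy is to maximize a tractable surrogate for the likelihood. One then wants to know how much likelihood has been given up.

Wainwright, Jaakkola and Willsky [16] built such a surrogate from the tree-reweighted upper bound $\mathcal H\ge\Phi$ of [15]. Their main theorem states that $\mathcal H$ is convex and differentiable, with the pseudomarginals as its gradient. It yields a concave lower bound on the log likelihood with an explicit maximizer. Later work established the asymptotic normality and stability of this estimator [14], and the exact range of edge weights for which the variational problem is convex [12]. Cosson and Shah [7] gave a multiplicative guarantee on $\Phi$ for non-negative potentials. That guarantee does not transfer to the log likelihood, which is a difference of two terms that can both be arbitrarily large. On the negative side, recovering parameters accurately from marginals is hard [4, 13]. To our knowledge, no approximation factor relative to unrestricted ML has been known for pseudo-moment matching on general graphs of bounded degree.

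Our first contribution is such a factor, which makes the bound of [16] two-sided. Following Karger and Srebro [10], we measure log likelihood from the baseline of the independent model. On a tree, the ML gain equals the sum of the mutual informations on the edges [5]. We show that on any graph of bounded degree it is at most a constant times this sum. For Ising models with bounded couplings, comparisons of this kind follow from an identity for the symmetrized divergence (see [8]). Here we assume nothing about the data. The ML couplings may be infinite, and the node marginals may be arbitrarily skewed.

Our second contribution is a matching hardness result. For binary data with uniform node marginals, both the factor of pseudo-moment matching and the best polynomial-time factor are governed by one quantity, the largest entry in the inverse of a $\pm1$ matrix of order $\lfloor\Delta/2\rfloor$.

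Section 2 fixes notation. Section 3 proves a converse to the tree-reweighted entropy bound, and Section 4 applies it to estimation. Section 5 gives the lower bound, and Section 6 lists what remains open.

## 2 Notation and background

**Graphical models:** Let $G=(V,E)$ be a connected graph with $N$ nodes and degrees at most $\Delta$, where $\Delta\ge2$. Write $\Gamma(s)$ for the neighbors of $s$. The variable $x_s$ has $m_s$ states, with $2\le m_s\le m$. With $\boldsymbol\phi$ the vector of node and edge indicator functions, the model is $p(\mathbf x;\theta)=\exp\{\theta\cdot\boldsymbol\phi(\mathbf x)-\Phi(\theta)\}$. Logarithms are natural, and $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence.

**Likelihood gain:** A data set has empirical marginals $\bar P=\{\bar P_s,\bar P_{st}\}$ and log likelihood $L(\theta)=\theta\cdot\bar P-\Phi(\theta)$. Let $H_s$ be the entropy of $\bar P_s$, let $I_{st}$ be the mutual information of $\bar P_{st}$, and put $I_E=\sum_{(s,t)\in E}I_{st}$. The best independent model is $\pi=\prod_s\bar P_s$, with log likelihood $L_0=-\sum_sH_s$. Define the *gain* and the *ML gain* by

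$$\Lambda(\theta)=L(\theta)-L_0,\qquad \Lambda^*=\sup_\theta\Lambda(\theta).$$

An estimator has *factor* $\rho$ if its output always satisfies $\Lambda(\theta)\ge\Lambda^*/\rho$. We allow entries $\theta_\alpha=-\infty$, with the convention $0\cdot(-\infty)=0$.

The data are *balanced binary* if every $\bar P_s$ is uniform on $\{-1,+1\}$. Then $\bar P_{st}$ is determined by the correlation $c_{st}=\mathbb E[x_sx_t]$, and

$$c_{st}^2/2\le I_{st}\le c_{st}^2\log2. \tag{1}$$

**Convex duality:** Call a distribution *consistent* if its node and edge marginals are $\bar P$. The following is the standard duality between ML and maximum entropy [17, Chapter 3].

**Lemma 1.** *(a) If $Q$ has node marginals $\bar P_s$, then*
$$\Lambda(\theta)\le\theta\cdot(\bar P-\mathbb E_Q\boldsymbol\phi)+D(Q\|\pi).$$
*(b) $\Lambda^*$ is the minimum of $D(Q\|\pi)$ over consistent $Q$. The unique minimizer is the consistent distribution of maximum entropy. If some consistent distribution is strictly positive, the minimizer is $p(\cdot;\theta)$ for a finite $\theta$.*

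**Standard facts:** We use the following.

- (F1) $\|Q-Q'\|_1^2\le2D(Q\|Q')$ and $\|\sqrt Q-\sqrt{Q'}\|_2^2\le D(Q\|Q')$.
- (F2) If any two rows of a channel are within total variation distance $\beta$, then the channel contracts divergence, and hence mutual information, by the factor $\beta$ [6].
- (F3) A feasible finite system of linear equations and inequalities has a *basic* solution, obtained by solving a nonsingular square subsystem with equality and setting the other coordinates to zero.

**Ill-conditioned matrices:** Put $k=\lfloor\Delta/2\rfloor$. Let $\chi\ge1$ be the largest absolute value of an entry of $B^{-1}$, over invertible $\pm1$ matrices $B$ of order at most $k$. Alon and Vu [1] proved that $\chi=k^{(1/2+o(1))k}$. Thus

$$\chi^2=\Delta^{(1/2+o(1))\Delta}. \tag{2}$$

## 3 A converse to the tree-reweighted entropy bound

The tree-reweighted bound shows that information on the edges lowers the entropy of every consistent distribution. In this section we show that the maximum entropy falls by at most a constant multiple of that information.

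### 3.1 Basic set-up

**Theorem 1.** *Let $\bar P$ be the marginals of any distribution. Then $\Lambda^*\le C\,I_E$, where:*

*(a) in general, one may take $C=1200\,m^6(\Delta+1)^{\Delta(m-1)+5}$;*

*(b) for balanced binary data, one may take $C=C_0\Delta^8\chi^2$, with $C_0$ an absolute constant.*

Throughout this section, $Q$ is the consistent distribution of maximum entropy and $X\sim Q$. Define

$$J_s=I(X_s;X_{V\setminus s}),\qquad J=\sum_sJ_s.$$

For $U\subseteq V$, the chain rule writes $D(Q_U\|\pi_U)$ as the sum of the informations between each variable in $U$ and its predecessors. Therefore

$$D(Q_U\|\pi_U)\le\sum_{s\in U}J_s,\qquad\text{and in particular}\qquad\Lambda^*\le J. \tag{3}$$

Both parts of the theorem are proved by bounding $J$ in terms of $I_E$ and $\sqrt{I_EJ}$.

### 3.2 Arbitrary data

We will resample one variable so that it depends only weakly on its neighbors, while keeping all edge marginals exactly. This needs a way to correct small errors in the marginals, which is supplied by an error bound of Hoffman's type [9].

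Let $x=(x_1,\dots,x_d)$ range over a product of $d\le\Delta$ alphabets, each of size at most $m$ and containing a state $0$. Let $A$ be the matrix with columns indexed by $x$ whose rows are the constant $1$ and the indicators of $x_t=j$ for $j\neq0$. Put

$$K=\Delta m\,(\Delta+1)^{1+\Delta(m-1)/2}.$$

**Lemma 2 (Repair).** *If $Az=Ae$, there is a vector $\delta$, lying coordinatewise between $0$ and $z$, such that $A\delta=Ae$ and $\|\delta\|_1\le K\|e\|_1$.*

*Proof.* Among the vectors between $0$ and $z$ with $A\delta=Ae$, choose one of least $\ell_1$ norm. We may assume $\delta\ne0$. No nonzero vector in the kernel of $A$ has its nonzero entries inside the support of $\delta$ and of the same signs, since subtracting a small multiple of it would reduce the norm. By Gordan's theorem of the alternative, some $y$ satisfies

$$\operatorname{sign}(\delta_x)\,(A^\top y)_x\ge1\quad\text{whenever }\delta_x\ne0.$$

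Take $y$ basic. It solves a nonsingular integer system of order $r\le\Delta(m-1)+1\le\Delta m$ with right-hand sides $\pm1$. Each column of $A$ has at most $\Delta+1$ ones. Cramer's rule and Hadamard's inequality give $\|y\|_\infty\le r(\Delta+1)^{(r-1)/2}$, so $\|A^\top y\|_\infty\le K$. Hence $\|\delta\|_1\le y^\top A\delta=y^\top Ae\le K\|e\|_1$. □

The next lemma is the main step. Its constants do not depend on how rare any state is.

**Lemma 3 (Resampling).** *Let $Y$ be binary, and let $Z=(Z_1,\dots,Z_d)$ have law $q$ on the product above. Let $q_0$ be the product of the marginals of $q$, and put*
$$I=\sum_tI(Y;Z_t),\qquad T=D(q\|q_0).$$
*There is a binary $Y'$, jointly distributed with $Z$, such that $(Y',Z_t)$ has the law of $(Y,Z_t)$ for every $t$, and*
$$I(Y';Z)\le120KI+48K\sqrt{IT}.$$

*Proof.* We may assume $Y\in\{0,1\}$ and $p=\Pr(Y=1)\in(0,1/2]$.

*Scalar estimates.* Let $\varphi(u)$ be the divergence of Bernoulli$(p+u)$ from Bernoulli$(p)$, and put

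$$\psi(u)=|u|\log(1+|u|/p),\qquad\lambda=\log(1+1/p).$$

We have $\varphi(u)=p\,b(u/p)+(1-p)\,b(-u/(1-p))$, where $b(z)=(1+z)\log(1+z)-z$. For $z\ge-1$, the value $b(z)$ lies between $\frac12$ and $\frac32$ times $|z|\log(1+|z|)$. For $z\ge0$ this follows from $2z/(2+z)\le\log(1+z)\le z$, and for $z\le0$ from $z^2/2\le b(z)\le z^2$. Since $p\le1-p$ and $\psi(2u)\le4\psi(u)$, we obtain

$$\psi/2\le\varphi\le3\psi,\qquad\psi(u+u')\le4\psi(u)+4\psi(u'). \tag{4}$$

We also claim that for $|u|\le1$,

$$\psi(u)\le\lambda|u|\le2\psi(u)+\sqrt{2\psi(u)}. \tag{5}$$

The first inequality is immediate. If $|u|\ge\sqrt p$, then $\log(1+|u|/p)\ge\lambda/2$, which gives the second. If $|u|\le\sqrt p$, concavity gives $\log(1+|u|/p)\ge\lambda|u|/(2\sqrt p)$. Then $\lambda^2u^2\le2\lambda\sqrt p\,\psi(u)\le2\psi(u)$, because $\log(1+a)\le\sqrt a$.

*An approximate solution.* Write $\Pr(Y'=1\mid Z=x)=p+u(x)$, where $-p\le u\le1-p$, and let $u_0$ be the corresponding function for $Y$. Products of functions of $x$ are taken pointwise. The required pair laws hold exactly when $A(qu)=A(qu_0)$.

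Consider the law with the same pair marginals under which the $Z_t$ are conditionally independent given $Y$. Let $q_1$ be its $Z$-marginal and $p+u_1$ its conditional probability of $Y=1$, with $u_1=0$ where $q_1=0$. Then $A(q_1u_1)=A(qu_0)$. The divergence of this law from the product of all its single-variable marginals is $I$, so

$$\sum_xq_1\varphi(u_1)+D(q_1\|q_0)=I.$$

In particular, $\sum_xq_1\psi(u_1)\le2I$. Also, (F1) and the triangle inequality give $\|\sqrt{q_1}-\sqrt q\|_2\le\sqrt I+\sqrt T$.

Set $u_*=u_1\min(1,q_1/q)$, with $u_*=0$ where $q=0$. Since $\psi(au)\le a\psi(u)$ for $a\in[0,1]$, we have $\sum_xq\,\psi(u_*)\le2I$. The error in the constraints is

$$A(qu_0-qu_*)=Ae,\qquad e=(q_1-q)_+\,u_1.$$

Using (5), the bound $(q_1-q)_+\le2\sqrt{q_1}\,|\sqrt{q_1}-\sqrt q|$, and the Cauchy–Schwarz inequality,

$$\lambda\|e\|_1\le4I+2(\sqrt I+\sqrt T)\sqrt{4I}=8I+4\sqrt{IT}.$$

*An exact solution.* Apply Lemma 2 with $z=qu_0-qu_*$, and put $u=u_*+\delta/q$ on the support of $q$. This function lies between $u_*$ and $u_0$, so it defines a conditional law, and it satisfies the constraints. Since $|\delta/q|\le1$, (4) and (5) give

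$$I(Y';Z)=\sum_xq\,\varphi(u)\le12\,(2I+\lambda\|\delta\|_1)\le24I+96KI+48K\sqrt{IT}.\qquad\square$$

*Proof of Theorem 1(a).* Fix a node $s$, let $U=\Gamma(s)\cup\{s\}$, and put

$$I_s=\sum_{t\in\Gamma(s)}I_{st},\qquad T_s=D(Q_U\|\pi_U).$$

For two states $i\ne j$, let $\mathcal E$ be the event $X_s\in\{i,j\}$. Define $J_s^{ij}=Q(\mathcal E)\,I(X_s;X_{V\setminus s}\mid\mathcal E)$, which is zero if $Q(\mathcal E)=0$.

Apply Lemma 3 to the law of $(X_s,X_{\Gamma(s)})$ given $\mathcal E$. Modify $Q$ by resampling $X_s$ within $\{i,j\}$ on the event $\mathcal E$, using the conditional law from the lemma. The result is consistent, so its entropy is no larger than that of $Q$. The joint law of $X_{V\setminus s}$ and of $X_s$ with $i,j$ merged is unchanged, as is the law of $X_s$. Therefore $I(X_s;X_{V\setminus s}\mid\mathcal E)\le I(Y';Z)$.

For the quantities $I$ and $T$ in this application, the chain rule gives $Q(\mathcal E)I\le I_s$. The product of the marginals is the closest product distribution, so convexity of the divergence gives

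$$Q(\mathcal E)\,T\le Q(\mathcal E)\,D(Q_{\Gamma(s)\mid\mathcal E}\|\pi_{\Gamma(s)})\le\mathbb E\,D(Q_{\Gamma(s)\mid X_s}\|\pi_{\Gamma(s)})=T_s.$$

It follows that

$$J_s^{ij}\le120KI_s+48K\sqrt{I_sT_s}. \tag{6}$$

To pass from pairs of states to $J_s$, let $W$ be the unordered pair formed by $X_s$ and a uniformly random other state. Any two rows of the channel from $X_s$ to $W$ are at total variation distance $1-1/(m_s-1)$. By (F2),

$$J_s=I(W;X_{V\setminus s})+I(X_s;X_{V\setminus s}\mid W)\le\Big(1-\frac1{m_s-1}\Big)J_s+\frac1{m_s-1}\sum_{i<j}J_s^{ij}.$$

Thus $J_s\le\sum_{i<j}J_s^{ij}$.

Finally, $\sum_sI_s=2I_E$, and (3) gives $\sum_sT_s\le(\Delta+1)J$. Summing (6) and applying Cauchy–Schwarz,

$$\begin{aligned}J&\le120m^2KI_E+24m^2K\sqrt{2(\Delta+1)I_EJ}\\&\le120m^2KI_E+576m^4K^2(\Delta+1)I_E+J/2.\end{aligned}$$

So $\Lambda^*\le J\le1200m^4K^2(\Delta+1)I_E$, which implies the claim. □

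### 3.3 Balanced binary data

For $m=2$, part (a) gives the constant $\Delta^{(1+o(1))\Delta}$. We now halve the exponent for balanced data. The idea is that a coupling can greatly exceed the typical local field at only one of its two endpoints. On average, therefore, only half of the edges at a node can take part in an ill-conditioned cancellation.

*Proof of Theorem 1(b).* Put $S=\sum_{(s,t)\in E}c_{st}^2$. By (1), it suffices to show $\Lambda^*=O(\Delta^8\chi^2)S$.

As a supremum of affine functions, $\Lambda^*$ is lower semicontinuous in $c$. We may therefore mix the data with a small amount of the uniform distribution. By Lemma 1(b) and symmetry under a global sign change,

$$Q(\mathbf x)\propto\exp\Big\{\sum_{(s,t)\in E}w_{st}x_sx_t\Big\}$$

with finite couplings. Let $h_s=\sum_{t\in\Gamma(s)}w_{st}X_t$, so that $\mathbb E[X_s\mid X_{V\setminus s}]=\tanh h_s$. Let $\tau_s$ be the least number with $Q(|h_s|\le\tau_s)\ge7/8$. Then $Q(|h_s|\ge\tau_s)\ge1/8$. Call an edge *heavy* if $|c_{st}|>1/4$.

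*Step 1: every edge that is not heavy satisfies*

$$|w_{st}|\le\max(\tau_s,\tau_t)+1. \tag{7}$$

The event that $w_{st}X_sX_t=|w_{st}|$, $|h_s|\le\tau_s$ and $|h_t|\le\tau_t$ has probability at least $3/8-2/8=1/8$. On this event, flipping both spins multiplies the probability of the configuration by

$$\exp\{4w_{st}X_sX_t-2X_sh_s-2X_th_t\}\ge\exp\{4|w_{st}|-2\tau_s-2\tau_t\}.$$

Flipping is injective, so the right side is at most $8$. This proves (7).

*Step 2: few nodes have a large typical field.* Order the nodes by decreasing $\tau_s$. Let $V_1=\{s:\tau_s\ge1\}$, and let $V_2$ consist of the nodes of $V_1$ with at most $k$ earlier neighbors. The set $V_1$ is an initial segment and spans at most $\Delta|V_1|/2$ edges. Since $k+1\ge(\Delta+1)/2$, we get $|V_1|\le(\Delta+1)|V_2|$.

We claim that every $s\in V_2$ has an incident edge with

$$|c_{st}|\ge\frac1{22\Delta^3\chi}. \tag{8}$$

We may assume that no edge at $s$ is heavy. Write $h_s/\tau_s=f+g$, where $f$ collects the earlier neighbors and $g$ the later ones. By (7), the coefficients of $g$ have absolute value at most $2$, so $|g|\le2\Delta$.

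Put $M=2\Delta+1$. We seek a linear form $f'$ in the earlier neighbors such that, on every sign pattern,

$$f'=f\ \text{ if }|f|\le M,\qquad f'\ge M\ \text{ if }f>M,\qquad f'\le-M\ \text{ if }f<-M.$$

This system is solved by $f$. It has at most $k$ unknowns, coefficients $\pm1$, and right-hand sides in $[-M,M]$. A basic solution therefore has coefficients of absolute value at most $kM\chi$, and the coefficient vector of $h'=f'+g$ has $\ell_1$ norm at most $2\Delta^3\chi$.

By construction, $h'$ has the sign of $h_s$, and $|h'|\ge1$ whenever $|h_s|\ge\tau_s$. Hence

$$2\Delta^3\chi\max_{t\in\Gamma(s)}|c_{st}|\ge\mathbb E[X_sh']=\mathbb E[h'\tanh h_s]\ge\tfrac18\tanh1,$$

which proves (8).

Let $U$ consist of $V_1$, its neighbors, and the endpoints of heavy edges. At most $32S$ nodes are endpoints of heavy edges, so

$$|U|\le(\Delta+1)^2|V_2|+32S=O(\Delta^8\chi^2)\,S. \tag{9}$$

*Step 3: the remaining nodes.* Let $E'$ be the set of edges with $|w_{st}|\le2$. By (7), it contains every edge at a node outside $U$.

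Fix $(s,t)\in E'$. Conditionally on all other spins, the law of $(X_s,X_t)$ has log cross ratio $4w_{st}$. Write its four entries as $(1+\epsilon_i)/4$, and let $\beta=\frac14\sum_i|\epsilon_i|$ be its $\ell_1$ distance from uniform. If all $|\epsilon_i|\le1/2$, then $4|w_{st}|\le2\sum_i|\epsilon_i|=8\beta$. Otherwise $\beta\ge1/4$, because the $\epsilon_i$ sum to zero. In both cases $|w_{st}|\le8\beta$. Averaging (F1) gives

$$w_{st}^2\le128\big[2\log2-H(X_s,X_t\mid X_{V\setminus\{s,t\}})\big]\le128(J_s+J_t).$$

Thus $\sum_{E'}w_{st}^2\le128\Delta J$.

Every node satisfies $J_s\le1$, and also

$$J_s=\mathbb E[h_s\tanh h_s-\log\cosh h_s]\le\mathbb E[X_sh_s]=\sum_{t\in\Gamma(s)}w_{st}c_{st}.$$

Use the first bound on $U$ and the second elsewhere:

$$J\le|U|+2\sum_{E'}|w_{st}c_{st}|\le|U|+2\sqrt{128\Delta JS}\le|U|+256\Delta S+J/2.$$

Together with (3) and (9), this completes the proof. □

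## 4 Approximate ML estimation

Choose a distribution $\mu$ over spanning trees, with edge appearance probabilities $\mu_{st}>0$. The surrogate of [16] is

$$\mathcal H(\theta)=\max_{\mathbf T}\Big\{\theta\cdot\mathbf T+\sum_sH(T_s)-\sum_{(s,t)\in E}\mu_{st}I(T_{st})\Big\},\qquad\widetilde L(\theta)=\theta\cdot\bar P-\mathcal H(\theta),$$

where $\mathbf T$ ranges over locally consistent pseudomarginals. By Theorems 1 and 2 of [16], $\widetilde L$ is a concave lower bound on $L$, maximized at

$$\widehat\theta_{s;j}=\log\bar P_s(j),\qquad\widehat\theta_{st;ij}=\mu_{st}\log\frac{\bar P_{st}(i,j)}{\bar P_s(i)\bar P_t(j)}. \tag{10}$$

States that never occur are discarded, and empty cells give entries $-\infty$. In all cases, conjugate duality gives $\widetilde L^*:=\sup_\theta\widetilde L(\theta)=L_0+\sum_{(s,t)}\mu_{st}I_{st}$.

**Theorem 2.** *Let $C$ be the constant of Theorem 1 and $\mu_{\min}=\min\mu_{st}$. For every data set,*

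$$\widetilde L^*-L_0\ \le\ \Lambda(\widehat\theta)\ \le\ \Lambda^*\ \le\ \frac C{\mu_{\min}}\,(\widetilde L^*-L_0). \tag{11}$$

*Weights with $\mu_{\min}\ge1/\Delta$ can be found in polynomial time. With these weights, pseudo-moment matching has factor $1200\,m^6(\Delta+1)^{\Delta(m-1)+6}$ on all data, and factor $C_0\Delta^9\chi^2$ on balanced binary data.*

*Proof.* The first inequality is the bound of [16]; we give an argument that allows empty cells. For each spanning tree, take the tree-structured distribution with marginals $\bar P$. The function $\exp\{\widehat\theta\cdot\boldsymbol\phi\}$ is the $\mu$-weighted geometric mean of these distributions, so its total mass is at most one. Hence $L(\widehat\theta)\ge\widehat\theta\cdot\bar P=\widetilde L^*$.

The second inequality holds because $L(\widehat\theta)$ is a limit of values of $L$ at finite parameters. The third follows from Theorem 1, since $\mu_{\min}I_E\le\widetilde L^*-L_0$.

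For the weights, order the nodes arbitrarily. At each node, give the edges to earlier nodes distinct colors from $\{1,\dots,\Delta\}$. Each color class is a forest. Extend each class to a spanning tree, and take the uniform mixture of these trees. □

Thus the value of the concave bound determines the ML gain up to a constant factor, whatever the number of nodes and the size of the ML parameters.

## 5 Limits of polynomial-time estimation

The factors in Theorem 2 grow faster than exponentially in $\Delta$. We now show that this growth belongs to the ML problem itself.

**Theorem 3.** *Fix a sufficiently large $\Delta$, and consider balanced binary data, given as a list of samples, on graphs of degree at most $\Delta$.*

*(a) Unless P = NP, no polynomial-time estimator has factor $\chi^2/4$, and no polynomial-time algorithm always outputs a number in $[4\Lambda^*/\chi^2,\Lambda^*]$.*

*(b) Unconditionally, there are data for which $\Lambda(\widehat\theta)<4\Lambda^*/\chi^2$ for every choice of $\mu$.*

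We reduce from satisfiability. The graph contains a long sequence of layers joined by very weak correlations. If the formula is unsatisfiable, these correlations force each layer to be a function of the previous one.

### 5.1 The construction

**A weakly correlated gate:** Let $B$, of order $r\le k$, attain $\chi$. After permuting the columns of $B$, the first row $y$ of $B^{-1}$ contains an entry of absolute value $\chi$. Put $\eta=1/\|y\|_1\le1/\chi$, so that $\eta\le1/3$ for large $\Delta$.

Draw an index $j$ with probability $\eta|y_j|$, and an independent fair sign $\epsilon$. Set $\xi_t=\epsilon B_{jt}$ and $g=\epsilon\operatorname{sign}(y_j)$. The probabilities are rational, so these variables can be realized on a finite set $\Omega$ with the uniform distribution. Each has mean zero. With $v=B^{-1}\operatorname{sign}(y)$,

$$g=\sum_{t=1}^rv_t\xi_t,\qquad\mathbb E[g\xi_1]=\eta,\qquad\mathbb E[g\xi_t]=0\quad(t>1). \tag{12}$$

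Since $g$ and $\xi_t$ both split $\Omega$ in half, there is a permutation $\sigma_t$ of $\Omega$ with $\xi_t=g\circ\sigma_t$. By (12), $\sigma_t\ne\sigma_1$ for $t>1$.

**Layers:** Create a node $(i,\sigma)$ for each $0\le i\le R$ and each permutation $\sigma$ of $\Omega$. A layer has $n=|\Omega|!$ nodes, a number depending only on $\Delta$. For $i\ge1$, join $(i,\sigma)$ to each $(i-1,\sigma_t\sigma)$; these edges form *level* $i$. The edges with $t=1$ are *special*. They form $n$ disjoint paths through the layers, and every other edge between layers joins two different paths.

**A register program:** Let $F$ be a CNF formula. Add two fresh variables, with unit clauses forcing one to be true and the other false. Then $F$ is false on both constant assignments, and on the complement of any satisfying assignment.

We use the register programs of Barrington [2] and Ben-Or and Cleve [3]. There are three one-bit registers. An instruction adds to one register, modulo 2, either the constant $1$, a variable of $F$, or the product of the other two registers.

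Any formula can be added to any register while restoring the other two. A negation costs one extra instruction. For a conjunction $F_1\wedge F_2$, run the following sequence twice:

$$r_1\mathrel{+}=r_2r_3;\qquad r_2\mathrel{+}=F_1;\qquad r_1\mathrel{+}=r_2r_3;\qquad r_3\mathrel{+}=F_2.$$

This restores $r_2$ and $r_3$, and adds $F_1F_2$ to $r_1$. Writing $F$ with logarithmic depth gives a program of polynomial length.

**The circuit:** Identify bits with signs, and build a circuit from AND, NOT and copy gates of fan-out at most two.

- The first stage reads an encoding of $\omega\in\Omega$ and computes $g(\sigma\omega)$ for every $\sigma$. Every input string encodes some $\omega$.
- The second stage runs one copy of the program for each $\sigma$, with its own assignment $z^\sigma$ to the variables of $F$. The first register starts at $g(\sigma\omega)$, and the other two start at further input bits. Each instruction is a circuit of constant size, and the bits of $z^\sigma$ reach it through copy gates. The final value of the first register is the node $(0,\sigma)$.

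Make each input and each gate a node. Join each gate to its inputs, and join the two inputs of each AND gate. Finally, attach a new *sign node* to every circuit node, and connect the sign nodes in a path. All degrees are at most $\max(2k,k+7)\le\Delta$.

Let $N_0$ be the number of circuit and sign nodes, including layer $0$. Take $R=\lceil N_0/\eta^2\rceil$. Then $N=N_0+nR=O_\Delta(N_0)$ is polynomial in the size of $F$.

**The data:** Draw $\omega$ uniformly. Set all bits of all the $z^\sigma$ equal to one fair bit. Start the second and third registers of all copies at two further fair bits. These choices are independent. Evaluate the circuit, and give node $(i,\sigma)$ the value $g(\sigma\omega)$. For $i=0$ this agrees with the circuit, since $F(z^\sigma)=0$. Give the sign nodes the value $+1$, and then multiply all values by an independent fair sign.

The resulting $16|\Omega|$ samples are balanced binary. By (12), special edges have correlation $\eta$, and the other edges between layers have correlation $0$.

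### 5.2 Analysis

**Lemma 4.** *(a) If $F$ is unsatisfiable, then $\Lambda^*\ge nR\log2$.*

*(b) If $F$ is satisfiable, some distribution on the circuit and sign nodes has the same node and edge marginals there as the data, and makes layer $0$ a family of independent fair signs.*

*Proof.* (a) Let $X$ have any consistent distribution. The sign nodes share a common value $\zeta$. On the circuit, the variables $\zeta X_s$ have the node and edge marginals that the data had before the final multiplication.

These marginals force every gate to operate correctly. This is immediate for NOT and copy gates. For an AND gate with input bits $a,b$ and output bit $o$, they give $o\le a$, $o\le b$ and $\Pr(o=1)=\Pr(a=b=1)$, so $o=ab$ almost surely. Since $F$ is identically false, $X_{(0,\sigma)}=\zeta g(\sigma\omega)$ for all $\sigma$ and some random $\omega$.

Suppose that layer $i-1$ has this form. By (12), the variable $u=\sum_tv_tX_{(i-1,\sigma_t\sigma)}$ equals $\zeta g(\sigma\omega)$, so it is a sign. The edge marginals fix $\mathbb E[X_{(i,\sigma)}u]$ at its value in the data, which is $1$. Hence $X_{(i,\sigma)}=u$ almost surely.

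By induction, layers $1,\dots,R$ are functions of layer $0$. The entropy of $X$ is therefore at most $N_0\log2$, and Lemma 1(b) gives the claim.

(b) Change the data distribution in one respect: let the $z^\sigma$ be independent, each equally likely to be a fixed satisfying assignment or its complement. Then the $F(z^\sigma)$ are independent fair bits, independent of $\omega$, so layer $0$ consists of independent fair signs.

The marginals are unchanged, by a randomization argument in the spirit of Kilian [11]. For fixed $z^\sigma$, every instruction permutes the register states. The registers start uniform and independent of $z^\sigma$, so they remain so. Each bit of $z^\sigma$ is still fair. Consequently, the three registers and the single variable read by an instruction have the same joint law as in the data. The first stage and the copies of single variables are also unaffected. This accounts for all edges of the circuit. The marginals on edges to sign nodes are determined by the node marginals before the final multiplication, which are unchanged. □

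*Proof of Theorem 3.* Given $\theta$, let $w_e=\frac14\sum_{a,b=\pm1}ab\,\theta_{e;ab}$ be its Ising coupling on edge $e$. Let $a_i$ be $\eta$ times the sum of the $w_e$ over the special edges of level $i$. For $Q$ with uniform node marginals and edge correlations $c_e(Q)$, Lemma 1(a) reads

$$\Lambda(\theta)\le\sum_ew_e\big(c_e-c_e(Q)\big)+D(Q\|\pi), \tag{13}$$

where the sum is over the edges on which $Q$ differs from the data. Below, these are always edges between layers. The data have full support on those edges, so $w_e$ is finite there whenever $\Lambda(\theta)>-\infty$.

A layer of independent fair signs can be *continued* by running independent symmetric Markov chains along the special paths, with any prescribed correlation at each later level. All non-special edges at those levels then have correlation $0$. By (1), a level with correlation $\eta$ adds at most $n\eta^2\log2$ to $D(Q\|\pi)$.

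Put $b=\eta^2nR\log2$, and note that $b\ge nN_0\log2\ge1$. Suppose that $\Lambda(\theta)\ge4\Lambda^*/\chi^2$.

*If $F$ is satisfiable,* continue the distribution of Lemma 4(b) with correlation $\eta$ at every level. The result is consistent, so

$$\Lambda^*\le N_0\log2+b\le2b.$$

Now change the correlation at level $1$ to $0$ or to $2\eta$. Since $\Lambda(\theta)\ge0$ and $D(Q\|\pi)\le N$, the two instances of (13) give

$$|a_1|\le N. \tag{14}$$

*If $F$ is unsatisfiable,* Lemma 4(a) gives $\Lambda(\theta)\ge4\Lambda^*/\chi^2\ge4b$. For $1\le i<N_0$, define $Q_i$ as follows. It follows the data on the circuit, the sign nodes and the layers before $i$. Layer $i$ consists of fresh independent signs. It is continued with correlation $\eta(1+2\operatorname{sign}a_{i+1})$ at level $i+1$, and with correlation $\eta$ afterwards. Then

$$D(Q_i\|\pi)\le\big(N_0+n(i+1)\big)\log2+b\le3b.$$

So (13) gives $4b\le a_i-2|a_{i+1}|+3b$, and hence $a_i\ge2|a_{i+1}|+1$. Iterating,

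$$a_1\ge2^{N_0-2}. \tag{15}$$

For large formulas, $2^{N_0-2}>2N$. By (14) and (15), computing $a_1$ from the output of an estimator with factor $\chi^2/4$ decides satisfiability. Likewise, a number in $[4\Lambda^*/\chi^2,\Lambda^*]$ is at most $2b$ in the satisfiable case and at least $4b$ in the other. This proves (a).

For (b), take a large unsatisfiable $F$. The estimator (10) has coupling $\mu_e\operatorname{artanh}\eta$ on each special edge, so $|a_1|\le n$. It violates (15), and hence $\Lambda(\widehat\theta)<4\Lambda^*/\chi^2$. □

## 6 Discussion

We have shown that the concave lower bound of [16] captures a fixed fraction of the ML gain, for all data on all graphs of bounded degree. On balanced binary data, the worst-case factor of pseudo-moment matching lies between $\chi^2/4$ and $C_0\Delta^9\chi^2$. Unless P = NP, the same lower bound holds for every polynomial-time estimator, including those that use higher-order statistics of the samples. The lower bound concerns fixed $\Delta$ and very large graphs. When the ML couplings are at most $2$ in absolute value, Step 3 of Section 3.3 alone gives $\Lambda^*=O(\Delta)I_E$ for balanced data.

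Two questions remain open. For binary data with arbitrary node marginals, our bounds place the factor between $\Delta^{(1/2+o(1))\Delta}$ and $\Delta^{(1+o(1))\Delta}$, and we have not determined the constant in the exponent. We have also not determined the correct dependence on the number of states.

Finally, every pairwise Markov random field is the maximum entropy distribution for its own marginals. Theorem 1 therefore has a meaning apart from estimation. On a graph of bounded degree, and at any coupling strength, the divergence of such a field from independence is comparable to the total mutual information on its edges.
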